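# The worst-case sample complexity of 𝒲- and ℳ-information in discrete systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure of higher-order structure is useful only if data can determine it. The 𝒲-information of Liardi *et al.* is the least mutual information compatible with a system's pairwise source–target marginals, and the ℳ-information is the remainder. Both have a scalable estimator under a Gaussian restriction, and its extension to other distributions was left open. Here we determine the statistical cost of that extension for finite alphabets. For $d\ge2$ sources and $d$ targets with $k\ge2$ symbols each, and $dk$ large, the worst-case number of independent samples needed to estimate either quantity within one bit is $d^{\Theta(d^2k^2)}$. This is $2^{\Theta(k^2)}$ for bivariate systems and $2^{\Theta(d^2\log d)}$ for binary ones, although $O(k^{2d})$ samples suffice to learn the whole distribution. The lower bound comes from systems with no ℳ-information in which exponentially weak noise makes almost all the information higher-order. Polynomially many samples suffice for 𝒲 if there is a single target, or if a fixed amount of uniform noise is added before minimising.

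## I. Introduction

How much data does it take to tell whether a system carries information in pairs of variables or in larger groups? Liardi *et al.* [1] gave this distinction a precise form by extending the union information [2, 3] to several targets. Their 𝒲-information measures the lower-order part of the mutual information, and their ℳ-information measures the rest. They compute both efficiently under a Gaussian restriction, report accurate estimates from about a thousand samples on random Gaussian systems, and propose other distributions as future work.

Discrete data, such as spike trains and symbolised time series, are the natural next case. There are two reasons to expect it to be cheap. First, 𝒲 depends only on pairwise probabilities, which are easy to estimate. Second, the union information of two sources is known to be stable under small changes of the distribution, even on large alphabets [4, 5].

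We show that this expectation fails in the worst case as soon as there are two sources and two targets. The obstacle is statistical, so better optimisers cannot remove it. Our contributions, all for finite alphabets and independent samples, are the following:

1. We determine the worst-case sample complexity of 𝒲 and ℳ for large systems or large alphabets, up to a constant in the exponent.
2. We construct systems whose normalised ℳ-information moves from $0$ to $1-o(1)$ under exponentially weak noise.
3. We identify two settings in which polynomially many samples suffice for 𝒲.
4. We extend the bivariate lower bound to every atom of the BROJA-ΦID of Ref. [1], and derive a constraint on any replacement for 𝒲.

## II. Estimating higher-order information

### A. Preliminaries

Consider sources $\boldsymbol X=(X_1,\dots,X_{d_X})$ and targets $\boldsymbol Y=(Y_1,\dots,Y_{d_Y})$, each with $k$ possible values. In a dynamical system these are the past and future states. For a joint distribution $P$, write $I(P)$ for the mutual information between $\boldsymbol X$ and $\boldsymbol Y$, and $\partial P$ for the list of all marginals $P(X_i,Y_j)$. Following Ref. [1], let

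$$\Delta_P=\{Q:\partial Q=\partial P\},\qquad \mathcal W(P)=\min_{Q\in\Delta_P}I(Q),\qquad \mathcal M(P)=I(P)-\mathcal W(P).$$

We call $P$ *rigid* if $\Delta_P=\{P\}$. A rigid system has $\mathcal M(P)=0$. We model noise by

$$P^\eta=(1-\eta)P+\eta U,$$

where $U$ is uniform on all joint states. Logarithms are in base 2, and $\|\cdot\|$ is the $\ell_1$ norm. The letters $c,C$ denote positive absolute constants that may change between statements.

### B. The cost of estimation

**Definition 1.** Let $d_X=d_Y=d$. The *sample complexity* $N_f(d,k)$ of a quantity $f$ is the least $N$ with the following property. Some estimator, given $N$ independent samples from $P$, is within one bit of $f(P)$ with probability at least $2/3$, for every $P$.

The estimator may be randomised and may use unlimited computation. Our main result is the following.

**Theorem 1.** *For all $d,k\ge2$ with $dk\ge C$, and for $f\in\{\mathcal W,\mathcal M\}$,*

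$$d^{\,c\,d^2k^2}\le N_f(d,k)\le d^{\,3d^2k^2}.$$

*The upper bound is achieved by evaluating $f$ on the empirical distribution.*

Hence 𝒲 needs more samples than any fixed power of the number of joint states, even though it is a function of only $d^2k^2$ probabilities.

### C. Two tractable cases

**Proposition 1.** *Each of the following can be estimated within $\delta$, with probability at least $2/3$ for every $P$, by evaluating it on the empirical distribution:*

*(a) $\mathcal W(P)$ when $d_Y=1$, from $\mathrm{poly}(d_X,k,1/\delta)$ samples;*

*(b) $\mathcal W(P^\eta)$ for a chosen $\eta\in(0,1]$, from $\mathrm{poly}(d_X,d_Y,k,1/\eta,1/\delta)$ samples.*

Part (a) shows that the difficulty enters with the second target. Part (b) gives a regularised quantity that is statistically scalable. All proofs are in the Appendices.

## III. Results

The lower bound in Theorem 1 comes from two families of rigid systems.

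**System 1: Two sources and two targets.** We begin with the smallest case not covered by the union information.

**Theorem 2.** *Let $d_X=d_Y=2$ and $k\ge C$. There is a rigid $P$ such that, whenever $2^{-ck^2}\le\eta\le1/\log k$,*

$$\mathcal W(P)=I(P)\ge\log k-C,\qquad I(P^\eta)\ge\log k-C,\qquad \mathcal W(P^\eta)\le2\log\log k+C.$$

Most of the mass of $P$ follows the rule $\boldsymbol Y=(X_1+X_2,X_1-X_2)$. A blurred version of this rule has little mutual information and nearly the same pairwise marginals.

The remaining mass forms a chain of rearrangements that preserve the marginals and can absorb the discrepancy. Each rearrangement enables the next at twice the scale. The first needs a state that $P$ never takes, and the noise supplies it. An arithmetic identification of symbols fits a chain of length $\Theta(k^2)$ into alphabets of size $k$.

**System 2: Many sources and targets.** For many variables, the effect already occurs when the future is an exact copy of the past.

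**Theorem 3.** *Let $d_X=d_Y=d\ge C$ and $k\ge2$. There is a rigid $P$ with $\boldsymbol Y=\boldsymbol X$ such that, whenever $d^{-cd^2k^2}\le\eta\le(dk)^{-2}$,*

$$\mathcal W(P)=I(P)\ge2\log d-C,\qquad I(P^\eta)\ge2\log d-C,\qquad \mathcal W(P^\eta)\le \frac{C\log d}{\sqrt d}.$$

**Size of the effect.** In both families the ratio $\mathcal M/I$, which Ref. [1] uses in its empirical analyses, moves from $0$ to $1-o(1)$.

For binary variables the absolute jump is also maximal up to an additive constant. A vertex of the polytope $\Delta_P$ is supported on at most $4d^2$ states, so $0\le\mathcal W\le2\log d+2$ for every binary system. A constant guess therefore errs by at most $\log d+1$. By Theorem 3 and Lemma 7 below, no estimator using $d^{cd^2}$ samples can guarantee an error below $\log d-C$.

## IV. Consequences for information decomposition

Ref. [1] assumes that a lower-order information $\mathcal L$ depends only on $\partial P$ and satisfies $0\le\mathcal L\le I$. It then singles out $\mathcal L=\mathcal W$ through an existence condition: some $Q\in\Delta_P$ has $I(Q)-\mathcal L(Q)=0$. The scope of that condition is left open there. Any measure that avoids our lower bound must violate it by a wide margin.

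**Corollary 1.** *Let $d_X=d_Y=2$ and $k\ge C$. Suppose $\mathcal L$ depends only on $\partial P$, satisfies $0\le\mathcal L\le I$, and has $N_{\mathcal L}(2,k)\le2^{ck^2}$. Then for some $P$, every $Q\in\Delta_P$ satisfies*

$$I(Q)-\mathcal L(Q)\ge\log k-2\log\log k-C.$$

Ref. [1] also combines 𝒲 with single-target quantities to define the sixteen atoms of BROJA-ΦID. Each atom inherits the lower bound.

**Corollary 2.** *For $k\ge C$, each BROJA-ΦID atom $f$ has $N_f(2,k)\ge2^{ck^2}$.*

## V. Related work

The closest result is the asymptotic continuity of the BROJA unique information, proved by Banerjee *et al.* [4] and discussed by Rauh *et al.* [5]. It gives the two-source case of Proposition 1(a). Theorem 2 shows that this property is lost with two targets. For Gaussian systems with one target vector, Venkatesh *et al.* [6] developed a bias correction and Zhao *et al.* [7] proved that a Gaussian minimiser exists. We know of no earlier sample-complexity bound for 𝒲 or ℳ with several targets.

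Tables with fixed margins are known to be complicated. De Loera and Onn [8] showed that every rational polytope arises from three-way tables with fixed two-way margins. Alon and Vũ [9] constructed the ill-conditioned zero–one matrices that we use for Theorem 3, and Straszak and Vishnoi [10] applied them to the bit complexity of maximum-entropy distributions. These works suggest ill-conditioning, but give neither a gap in mutual information nor the exponent in Theorem 1. Albanna *et al.* [11] used support counting to show that pairwise constraints allow logarithmic entropy.

Several other ingredients are borrowed. Our upper bound is an error bound of Hoffman's type [12], obtained from Rockafellar's decomposition into elementary vectors [13]. The identification of symbols is inspired by the Ruzsa–Szemerédi construction [14] and by Newman's small complexes with large torsion [15]. The sum of squares in Lemma 5 is the familiar certificate for Tsirelson's bound [16], and the quadratic penalty in Proposition 3 is Rosenberg's [17].

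## VI. Conclusion

For $d,k\ge2$ and $dk$ large, the worst-case sample complexity of 𝒲 and ℳ is $d^{\Theta(d^2k^2)}$. A scalable estimator for general discrete systems must therefore restrict the distributions or change the quantity. Proposition 1(b) offers one such change for 𝒲.

The hard systems are specially constructed, and our constants are not optimised, so the bounds say little about small systems or typical data. They do not concern the Gaussian estimator of Ref. [1]. It remains open to find the constant in the exponent, and to characterise the natural models on which 𝒲 is stable.

## Appendix A: Continuity and upper bounds

Let $\Omega=k^{d_X+d_Y}$ be the number of joint states and $D=d_Xd_Yk^2$ the number of entries of $\partial P$. In this appendix, distance means total variation distance.

**Lemma 1 (Mixtures).** *For a mixture with weights $w_i$,*

$$\Big|I\Big(\sum_i w_iQ_i\Big)-\sum_i w_iI(Q_i)\Big|\le H(w).$$

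*If $Q,Q'$ are within distance $\tau$, then $|I(Q)-I(Q')|\le(4+\log\Omega)\sqrt\tau$.*

*Proof.* Let $Z$ be the index of the component. Then

$$I(\boldsymbol X;\boldsymbol Y)-I(\boldsymbol X;\boldsymbol Y|Z)=I(\boldsymbol X;Z)-I(\boldsymbol X;Z|\boldsymbol Y),$$

and both terms on the right lie in $[0,H(w)]$.

Two distributions at distance exactly $\tau$ share a component of weight $1-\tau$. Their mutual informations thus differ by at most $\tau\log\Omega+2h(\tau)$, where the binary entropy satisfies $h(\tau)\le2\sqrt\tau$. ∎

**Lemma 2 (Moving between feasible sets).** *Suppose every entry of $\partial P-\partial P'$ has absolute value at most $\varepsilon$.*

*(a) If $d_X=d_Y=d$, each $Q\in\Delta_P$ is within distance $D^2d^D\varepsilon$ of $\Delta_{P'}$.*

*(b) If $d_Y=1$, each $Q\in\Delta_P$ is within distance $D\varepsilon$ of $\Delta_{P'}$.*

*(c) Each $Q\in\Delta_{P^\eta}$ is within distance $5D\varepsilon/\eta$ of $\Delta_{(P')^\eta}$.*

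*Proof.* (a) View $\partial$ as a matrix with $D$ rows. The vector $(P'-Q,\ \partial P'-\partial P)$ lies in the kernel of $[\partial,-\mathrm{Id}]$. Any kernel vector is a sum of kernel vectors of minimal support whose nonzero entries have the same signs as its own [13].

By Cramer's rule, each summand $(u,v)$ has at most $D+1$ nonzero entries and is proportional to a vector of signed subdeterminants. The columns have Euclidean norm at most $d$, so by Hadamard's inequality these subdeterminants are integers of size at most $d^D$. Hence $\|u\|\le Dd^D\|v\|$ whenever $v\ne0$.

Add to $Q$ the parts $u$ of the summands with $v\ne0$. The result $Q'$ lies coordinatewise between $Q$ and $P'$, and $\partial Q'=\partial P'$. Since signs agree, the norms $\|v\|$ sum to $\|\partial P'-\partial P\|\le D\varepsilon$.

(b) Write $P_i,P_i'$ for the marginals of $(X_i,Y)$, and on the support of $Q$ set

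$$\tilde Q(x,y)=Q(x,y)\prod_i\min\Big\{1,\frac{P_i'(x_i,y)}{P_i(x_i,y)}\Big\}.$$

This removes mass at most $\sum_i\|P_i-P_i'\|\le D\varepsilon$. The deficits $P_i'-\tilde Q_i$ are non-negative and have the same $Y$-marginal. Couple them conditionally independently given $Y$, and add the result to $\tilde Q$.

(c) Let $\nu=(P')^\eta-P^\eta$. From its marginals define

$$f_i=k\,\nu(x_i),\qquad f'_j=k\,\nu(y_j),\qquad f_{ij}=k^2\nu(x_i,y_j)-f_i-f'_j.$$

Under $U$, each of these functions averages to zero over each of its arguments. Their sum $f$ therefore satisfies $\partial(fU)=\partial\nu$. Also $|f|\le5D\varepsilon$.

We may assume $\tau=5D\varepsilon/\eta<1$. Then $\tau P^\eta+fU\ge0$, so $(1-\tau)Q+\tau P^\eta+fU$ lies in $\Delta_{(P')^\eta}$ and is within distance $\tau$ of $Q$. ∎

Each statement is symmetric in $P,P'$. By Lemma 1, a distance bound $\tau$ therefore bounds the corresponding change in 𝒲 by $(4+\log\Omega)\sqrt\tau$.

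**Proof of Proposition 1.** By Hoeffding's inequality, the empirical marginals have $\varepsilon\le\sqrt{\ln(6D)/(2N)}$ with probability at least $2/3$. Apply Lemma 2(b) or 2(c). ∎

**Proof of the upper bound in Theorem 1.** The empirical distribution satisfies $\mathbb E\|\hat P-P\|\le\sqrt{\Omega/N}$. So $\varepsilon\le\|\hat P-P\|\le3\sqrt{\Omega/N}$ with probability at least $2/3$. For $N=d^{3D}$, Lemmas 1 and 2(a) then bound the errors in both $I$ and 𝒲 by

$$(4+2d\log k)\big(3D^2k^d\,d^{-D/2}\big)^{1/2}.$$

Since $D=(dk)^2$, this is below $1/2$ for large $dk$. ∎

## Appendix B: Two sources and two targets

Regard the alphabets of $X_1,Y_1,X_2,Y_2$ as disjoint *layers* $1,2,3,4$ of vertices, in cyclic order. A joint state is a four-cycle with one vertex in each layer, and $\partial\mu$ lists the total weight that a measure $\mu$ puts on each edge.

We identify a state with the unit mass on it. Measures are non-negative but need not be normalised, and rigidity is defined as before. Write $\mu\rightsquigarrow\nu$ if $\partial\mu=\partial(\nu+g)$ for some measure $g$. This relation is transitive. It is preserved by scaling, by addition, and by identifying vertices within layers.

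### 1. One rearrangement

**Lemma 3.** *Let $z^1,\dots,z^J$ be states, not necessarily distinct, on a vertex set $O$. After adding at most $72J$ new vertices, there are a state $b$ on new vertices and a measure $F$ with $\|F\|\le36J$ such that:*

*(a) $F$ uses only new vertices and vertices of the $z^j$;*

*(b) $b+F\rightsquigarrow z^1+\dots+z^J$;*

*(c) if $\mu$ is a rigid measure on $O$ and $\lambda>0$, then $\mu+\lambda F$ is rigid.*

*Proof.* Take the square grid on the torus $\mathbb Z_6\times\mathbb Z_{6(J+1)}$. Put vertices with coordinate parities $(0,0),(1,0),(1,1),(0,1)$ in layers $1,2,3,4$. The states made of grid edges are exactly the unit squares.

Colour a square black if its lower-left corner has even coordinate sum, and white otherwise. Let $b$ be the black square at $(0,0)$. Mark the white squares $S^j$ at $(1,6j)$, for $1\le j\le J$. Any two of these $J+1$ squares are at graph distance at least five.

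Identify the vertices of $S^j$ with those of $z^j$, layer by layer. All other grid vertices are new. Let $F$ be the sum of the images of the black squares other than $b$. The size bounds and (a) are immediate. Every grid edge lies in one black and one white square, which gives (b).

For (c), call an edge *new* if it has a new endpoint. These are all the grid edges except those of the marked squares. Since marked squares are far apart, distinct new edges stay distinct after the identification. So do distinct unmarked squares, as each has two new edges.

Let $\partial Q=\partial(\mu+\lambda F)$, and let $z$ be a state in the support of $Q$ with a new vertex. We claim that $z$ is the image of an unmarked square. Its new edges are images of grid edges, so the claim is clear if all its vertices are new.

Otherwise, take a maximal run of new vertices in $z$, together with the edge at each end. This lifts to a grid path of length at most four with both ends on marked squares, hence on the same $S^j$. Continuing through the layers along $S^j$ closes the path into a unit square $S\ne S^j$. Two distinct squares share at most one edge, so the path has length at least three. It therefore visits all four layers, and $z$ is the image of $S$.

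For each unmarked square put $u(S)=Q(S)-\lambda F(S)$. If two unmarked squares share an edge, that edge is new, and its weight gives $u(S)+u(S')=0$. The edges of $b$ have weight zero, so $u(b)=0$. The unmarked squares are connected through shared edges, because each marked square is surrounded by a ring of unmarked ones. Thus $u=0$ everywhere.

It follows that $Q-\lambda F$ is a measure on $O$ with the marginals of $\mu$, so it equals $\mu$. ∎

### 2. Reusing symbols

Repeating Lemma 3 costs new symbols at every step. The next lemma allows them to be reused.

**Lemma 4.** *Let $n\ge100$ and $m_i=n+5i$ for $i=1,\dots,4$. Give each vertex an integer level $\ell(v)\in[0,n^2/200]$. Let $\mu$ be a rigid measure whose edges of positive weight join levels differing by at most one. Let $\pi$ identify vertices within layers, identifying two distinct vertices of layer $i$ only if their levels differ by a nonzero multiple of $m_i$. Then $\pi\mu$ is rigid.*

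*Proof.* Every level difference of the form $r\,m_i$ has $|r|\le n/200$.

*Edges lift uniquely.* Suppose two edges of $\mu$ between layers $i\ne i'$ have the same image. Their endpoints differ in level by $r\,m_i$ and $r'm_{i'}$, where

$$|n(r-r')+5(ir-i'r')|\le2.$$

The second term has size below $n/4$, so $r=r'$. Then $5|r||i-i'|\le2$, so $r=0$ and the two edges coincide.

*States that do not lift.* Let $\partial Q=\partial(\pi\mu)$. A state in the support of $Q$ has four lifted edges $u_iv_{i+1}$, with indices modulo 4. Here $u_i,v_i$ lie in layer $i$ and $\ell(u_i)-\ell(v_i)=r_im_i$. If all $r_i=0$, the edges form a state, which we call the lift. Otherwise call the state *broken*.

Summing around the cycle gives

$$\Big|n\sum_ir_i+5\sum_iir_i\Big|\le4.$$

Since $5\sum_i i|r_i|\le n/4$, we get $\sum_ir_i=0$ and then $\sum_iir_i=0$. The partial sums $a_j=r_1+\dots+r_j$ therefore satisfy $a_1+a_2+a_3=0$. In a broken state they are not all zero, so $a_j\le-1$ for some $j\le3$. For that $j$,

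$$\ell(u_j)-\ell(v_1)\le na_j+n/4+2<-3. \tag{B1}$$

*No state is broken.* Let $Q^\circ$ be the lift of the unbroken part of $Q$. The lifted edge weights of the broken part are $\omega=\partial\mu-\partial Q^\circ\ge0$. At each vertex, $\omega$ gives equal total weight to edges from the previous layer and to edges to the next layer, since both terms do.

Suppose $\omega\ne0$, and take a vertex of least level $t$ on an edge of positive $\omega$-weight. Following such edges forward for at most three steps, we reach a vertex $v_1$ of layer 1 with $\ell(v_1)\le t+3$. It has an edge of positive $\omega$-weight from layer 4, which belongs to a broken state. By Eq. (B1), that state has a lifted vertex of level below $t$, a contradiction.

Hence $\partial Q^\circ=\partial\mu$. Rigidity gives $Q^\circ=\mu$, and so $Q=\pi\mu$. ∎

**Proposition 2.** *Let $\rho$ be a rigid measure and $z^1,\dots,z^J$ states, all on a common vertex set. Let $n\ge100$, $\lambda>0$ and $T=\lfloor n^2/200\rfloor-1$. After adding at most $180n+72J$ vertices per layer, there are a state $b$ and a measure $F$ such that $\rho+F$ is rigid, $\|F\|\le108\lambda J$, and*

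$$F+\lambda2^{-T}b\rightsquigarrow\lambda\sum_jz^j.$$

*Proof.* Apply Lemma 3 to $z^1,\dots,z^J$ to obtain $b_T,F_T$. For $t=T-1,\dots,0$, apply it to two copies of $b_{t+1}$, with $O$ the set of all vertices so far. This gives $b_t+F_t\rightsquigarrow2b_{t+1}$.

Set $b=b_0$ and $F=\lambda\sum_{t=0}^T2^{t-T}F_t$. Then $\|F\|\le\lambda(36J+72)$. The stated relation follows by composition, and $\rho+F$ is rigid by repeated use of Lemma 3(c).

Give level $t$ to the vertices created with $F_t$, and level $T+1$ to the original vertices. Number the at most 144 vertices of each level $t<T$. Among these, identify vertices of layer $i$ that have the same number and the same level modulo $m_i$. This leaves at most $144(n+20)\le180n$ of them per layer. The relation is preserved, and so is rigidity, by Lemma 4. ∎

### 3. The main component

Let $1\le s\le m$ and $\beta=s/m$. Take $\boldsymbol X$ uniform on $\{1,\dots,m\}^2$. Let $\rho$ be the joint law with $\boldsymbol Y=(X_1+X_2,X_1-X_2)$. Let $\rho'$ be the law obtained by adding to $\boldsymbol Y$ an independent uniform element of $\{0,\dots,s-1\}^2$. Both fit in common alphabets of size at most $3m$.

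**Lemma 5.** *The law $\rho$ is rigid, $I(\rho)=2\log m$, and $I(\rho')\le2\log(3/\beta)$. With $J=52m^2$ and $\lambda=\beta/m^2$, there are states $z^1,\dots,z^J$ on these alphabets such that $\rho+\lambda\sum_jz^j\rightsquigarrow\rho'$.*

*Proof.* In the polynomial

$$(y_1-x_1-x_2)^2+(y_2-x_1+x_2)^2,$$

the terms in $x_1x_2$ cancel. Its mean is thus determined by the source–target marginals, and is zero throughout $\Delta_\rho$. Where it vanishes, $(x_1,y_1)$ determines the state. This proves rigidity.

Under $\rho$, the vector $\boldsymbol Y$ determines $\boldsymbol X$, so $I(\rho)=2\log m$. Under $\rho'$ we have $H(\boldsymbol Y)\le2\log(3m)$ and $H(\boldsymbol Y|\boldsymbol X)=2\log s$.

Let $\nu=\rho'-\rho$. Given $X_i$, the variable $Y_j$ is uniform on $m$ consecutive integers under $\rho$, and is shifted by less than $s$ under $\rho'$. Hence $\|\partial\nu\|\le8\beta$.

Fix a state $o$, and write $o[\cdot]$ for $o$ with the indicated vertices substituted. Comparing edges shows that every state $z$ satisfies

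$$\partial z=\partial\Big(\sum_{i=1}^4o[z_i,z_{i+1}]-\sum_{i=1}^4o[z_i]+o\Big).$$

Integrate this against $\nu$, whose total mass is zero. We obtain a signed measure $\tilde\nu$ with $\partial\tilde\nu=\partial\nu$ and $\|\tilde\nu\|\le2\|\partial\nu\|\le16\beta$, supported on at most $4(3m)^2$ states.

Its positive part satisfies $\rho+\tilde\nu^+\rightsquigarrow\rho'$. Round each weight of $\tilde\nu^+$ up to a multiple of $\lambda$. This takes at most $16m^2+36m^2$ states counted with multiplicity, and we pad the list arbitrarily. ∎

**Proof of Theorem 2.** Set $m=\lfloor\sqrt k/100\rfloor$, $s=\lceil m/\log k\rceil$ and $n=\lfloor k/400\rfloor$. For large $k$ we have $1/\log k\le\beta\le2/\log k$.

Apply Proposition 2 to the objects in Lemma 5. Each layer has at most $3m+180n+72\cdot52m^2\le k$ vertices, and $\|F\|=O(1/\log k)$. The distribution

$$P=\frac{\rho+F}{1+\|F\|}$$

is rigid. Lemma 1 gives $I(P)\ge\log k-C$, and also $I(P^\eta)\ge\log k-C$ for $\eta\le1/\log k$.

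Since $T=\Theta(k^2)$, a small enough $c$ ensures that $\eta\ge2^{-ck^2}$ implies $\eta k^{-4}\ge\lambda2^{-T}$. With $\kappa=(1-\eta)/(1+\|F\|)$, we then have

$$P^\eta\ge\kappa\big(\rho+F+\lambda2^{-T}b\big)\rightsquigarrow\kappa\rho'.$$

So $\Delta_{P^\eta}$ contains a mixture that gives weight $\kappa=1-O(1/\log k)$ to $\rho'$. By Lemma 1,

$$\mathcal W(P^\eta)\le2\log(3/\beta)+2(1-\kappa)\log k+1\le2\log\log k+C. \qquad∎$$

## Appendix C: Many sources and targets

Put $q=k-1$, and record a variable with values $0,\dots,q$ by the $q$ indicators of its nonzero values. A set of binary vectors *fits in $d'$ variables* if the coordinates can be split into at most $d'$ groups of size at most $q$, with each vector having at most one 1 per group.

For a measure $\mu$ on binary vectors, $\partial\mu$ now denotes its moments of degrees 0, 1 and 2. We call $\mu$ rigid if no other measure has these moments.

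The *copy* of $\mu$ is obtained by reading the vector as $\boldsymbol X$ and setting $\boldsymbol Y=\boldsymbol X$. Its source–target marginals determine, and are determined by, $\partial\mu$. They also force $X_i=Y_i$ for every $i$. Hence the copy of a rigid measure is rigid.

### 1. An ill-conditioned matrix

We use the theorem of Alon and Vũ [9]: among invertible $G\times G$ zero–one matrices, the largest absolute value of an entry of the inverse is $G^{(1/2+o(1))G}$.

**Lemma 6.** *For large $G$ and any $q\ge1$, there is an invertible zero–one matrix $B$ of order $n=qG$ whose columns fit in $G+1$ variables, with the following property. The vector $x=B^{-1}e_1$ has an entry $\Gamma=x_{j^*}$ such that*

$$|\Gamma|\ge G^{qG/3},\qquad\sum_j|x_j/\Gamma|^p\le2G\quad\text{for }p\in\{\tfrac12,1\}.$$

*Proof.* Choose $B_0$ of order $G$ whose inverse has largest entry $K$ in absolute value, with $|K|\ge G^{G/3}\ge4$. Permute rows and columns so that $K=(B_0^{-1})_{11}$.

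Let $B$ have $q$ diagonal blocks $B_0$, blocks $e_1e_1^\top$ directly below them, and zeros elsewhere. Block $i$ of $x$ is $(-K)^{i-1}B_0^{-1}e_1$. Take $j^*$ to be the first index of the last block. Then $|\Gamma|=|K|^q$, and the stated sum is at most $G\sum_{i\ge0}|K|^{-pi}\le2G$.

To fit the columns, group the $i$th rows of all blocks together for each $i\ge2$. Split the first rows into two groups according to the parity of their block. ∎

### 2. A chain of rearrangements

**Proposition 3.** *For large $G$ and any $q\ge1$, there are vectors $o,b$ and measures $F,g$, jointly fitting in $6G+11$ variables, and a number $0<\epsilon\le G^{-2q^2G^2/3}$, such that:*

*(a) $\partial(F+\epsilon b)=\partial(o+g)$;*

*(b) $F(o)=0$, and $o+\lambda F$ is rigid for every $\lambda>0$;*

*(c) $\|g\|\ge1$, and each of $\|F\|$, $\|g\|$ and $\sum_z\sqrt{g(z)}$ is at most $16(G+1)$.*

*Proof.* *Construction.* Take $B,x,\Gamma,j^*,n$ from Lemma 6. Introduce symbols $\sigma_\tau$ and $(\tau,j)$ for $\tau\in\mathbb Z_3$ and $0\le j\le n$, which we call *selectors*. In a space with coordinate vectors $u_0,u_1,u_2,e_2,\dots,e_n$, give them the binary labels

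$$y(\sigma_\tau)=u_\tau,\qquad y(\tau,0)=0,$$

$$y(\tau,j)=B_{1j}u_{\tau-1}+\sum_{i\ge2}B_{ij}e_i+\mathbf 1_{j=j^*}\,u_\tau\quad(j\ge1).$$

There are $T=2qG$ *stages*, numbered $1,\dots,T$. Stage numbers are read modulo 3 inside selectors. A *cell* is a set of stages paired with a selector, and is of one of three kinds:

- a link $L_t=(\{t,t+1\}\cap[1,T],\ \sigma_t)$, for $0\le t\le T$;
- an inner cell $(\{t\},(t,j))$, for $1\le t\le T$ and $0\le j\le n$;
- a spare cell $(\emptyset,\sigma)$, for each selector $\sigma$.

The cells containing a given stage have distinct selectors. The only selector used by both stages $t$ and $t+1$ is $\sigma_t$.

A cell $\gamma$ and a bit $\theta$ define a binary vector $[\gamma,\theta]$. Its coordinates are the stage indicators $a_t$, the selector indicators $s_\sigma$, the bit $\theta$, and the vector $v=\theta\,y(\gamma)$, where $y(\gamma)$ is the label of the cell's selector.

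The even stages fit in $G$ variables, as do the odd stages. The selectors fit in $3G+6$ variables, $\theta$ in one, and $v$ in $G+4$. The total is $6G+11$.

*The moments determine the mass of each cell.* Let $Q$ have the same moments as some measure on the vectors $[\gamma,\theta]$. Consider a quadratic polynomial that vanishes on these vectors and is non-negative on the support of $Q$. Its $Q$-integral is zero, so it vanishes on that support. We apply this observation four times.

1. The polynomial $(\sum_\sigma s_\sigma-1)^2$ shows that exactly one selector is on.

2. Consequently $\phi_i=\sum_\sigma y_i(\sigma)s_\sigma$ is a bit. On bits, $\theta\phi_i-2v_i(\theta+\phi_i)+3v_i$ is non-negative and vanishes exactly when $v_i=\theta\phi_i$. So $v$ has the required form.

3. The products $a_ta_{t'}$ vanish for $|t-t'|\ge2$. The products $a_ts_\sigma$ vanish unless stage $t$ uses $\sigma$.

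4. For $1\le t<T$, it follows that $a_ts_{\sigma_t}-a_ta_{t+1}$ and $a_{t+1}s_{\sigma_t}-a_ta_{t+1}$ are non-negative, so they vanish. Thus $a_t=a_{t+1}$ whenever $\sigma_t$ is on.

Together these show that $Q$ is supported on the vectors $[\gamma,\theta]$. The mass of the cell containing stage $t$ with selector $\sigma$ is $\int a_ts_\sigma\,dQ$. The masses of the spare cells then follow from $\int s_\sigma\,dQ$.

*One degree of freedom remains.* Two measures with the same cell masses differ by

$$\nu=\sum_\gamma\xi_\gamma\big([\gamma,1]-[\gamma,0]\big).$$

We claim that $\partial\nu=0$ if and only if, for every stage $t$ and selector $\sigma$,

$$\sum_{\gamma\ni t}\xi_\gamma\,y(\gamma)=0,\qquad\sum_{\gamma\ni t}\xi_\gamma=0,\qquad\sum_{\gamma\text{ with selector }\sigma}\xi_\gamma=0. \tag{C1}$$

These three sums are the moments of $a_tv$, $a_t\theta$ and $s_\sigma\theta$. On our vectors, every other monomial of degree at most two is either independent of $\theta$ or equal to $\theta$ times a function of the selector. Its moment then vanishes automatically or by the third equation. This proves the claim.

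Write $\xi_{t,j}$ for the coefficients of the inner cells. The first equation in (C1) reads

$$B(\xi_{t,j})_{j\ge1}=-\xi_{L_{t-1}}e_1,\qquad\xi_{L_t}=-\xi_{t,j^*}.$$

Equivalently, $\xi_{t,j}=-\xi_{L_{t-1}}x_j$ for $j\ge1$, and $\xi_{L_t}=\Gamma\xi_{L_{t-1}}$. The second equation determines $\xi_{t,0}$, and the third determines the spare coefficients. So each value of $\xi_{L_0}$ gives exactly one solution.

In particular, any measure on our vectors that gives no mass to $L_0$ is rigid.

*Conclusion.* Take the solution with $\xi_{L_T}=1$. Put $o=[L_T,1]$ and $\epsilon=|\xi_{L_0}|=|\Gamma|^{-T}$. Let $b$ be the vector of $L_0$ on which $\nu$ is negative. Define $g$ and $F$ by $\nu^+=o+g$ and $\nu^-=F+\epsilon b$. This gives (a). It also gives (b), since $F$ vanishes at $o$ and on $L_0$.

For (c), fix $p\in\{\frac12,1\}$. Over the cells of stage $t$ other than $(t,0)$, the sum of $|\xi_\gamma|^p$ is at most $(2G+2)|\Gamma|^{p(t-T)}$. By subadditivity of $|\cdot|^p$, including the cell $(t,0)$ at most doubles this. Summing over $t$ gives at most $8(G+1)$, and the spare cells at most double it again. Finally, $|\xi_{T,j^*}|=1$ gives $\|g\|\ge1$. ∎

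### 3. The main component

Let $E_r$ be the uniform distribution on the vectors $w\in\{0,1\}^m$ with $|w|=r$ ones. For large $m$, set

$$r=\lceil\sqrt m\,\rceil,\qquad\lambda=\frac{2(r-2)}{m(m-r)}=O(m^{-3/2}),\qquad\alpha=\frac{2+\lambda m}{r}=O(m^{-1/2}).$$

Then

$$\partial(E_2+\lambda E_m)=\partial\big((1+\lambda-\alpha)E_0+\alpha E_r\big). \tag{C2}$$

Indeed, both measures are invariant under permutations of coordinates, and they give the same integrals to $1$, $|w|$ and $|w|(|w|-r)$. By Carathéodory's theorem, we may replace $E_r$ in Eq. (C2) by a distribution $E'$ supported on at most $m^2$ vectors.

The distribution $E_2$ is rigid. Its moments force $(|w|-2)^2=0$, and the moment of $w_iw_j$ then gives the mass of the vector with ones at $i$ and $j$.

**Proof of Theorem 3.** Take $m=\lfloor d/2\rfloor$ and $G=\lfloor d/14\rfloor$. Use $m$ variables for $w$ and at most $6G+11\le d/2$ for the vector $z$ of Proposition 3. Keep the remaining variables constant. Define

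$$\mu=E_2\otimes o+\lambda E_m\otimes F,$$

and let $P$ be the copy of $\mu/\|\mu\|$. Note that $\|\mu\|=1+O(d^{-1/2})$.

*Rigidity.* Suppose $\partial Q=\partial\mu$. By Proposition 3(b), the $z$-marginal of $Q$ is $o+\lambda F$. Each event $\{z_i\ne o_i,\ w_j=0\}$ has zero mass under $\mu$, hence under $Q$. Thus $w$ is the all-ones vector whenever $z\ne o$.

Since $F(o)=0$, it follows that $Q=E\otimes o+\lambda E_m\otimes F$ for some measure $E$. This $E$ has the moments of $E_2$, so $Q=\mu$.

*Mutual information.* By concavity of entropy,

$$I(P)\ge\|\mu\|^{-1}\log\binom m2\ge2\log d-C.$$

Lemma 1 gives the same bound for $P^\eta$, with a larger $C$, when $\eta\le(dk)^{-2}$.

*The effect of noise.* By Proposition 3(a) and Eq. (C2), the measure $\mu+\lambda\epsilon E_m\otimes b$ has the same moments as

$$\mu'=(1+\lambda-\alpha)E_0\otimes o+\alpha E'\otimes o+\lambda E_m\otimes g.$$

The first component is a point mass, and the other two have mass $O(d^{-1/2})$. Once normalised, each of those two has entropy $O(\log d)$. For $E'$ this follows from its support size. For $g$ it follows from Proposition 3(c) and Jensen's inequality in the form $H(p)\le2\log\sum_z\sqrt{p(z)}$. Hence $\mu'/\|\mu'\|$ has entropy $O(d^{-1/2}\log d)$.

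We have $\epsilon\le d^{-c'd^2k^2}$ for an absolute $c'>0$, and $k^{2d}\le2^{2dk}$. So for small $c$ and large $d$, the condition $\eta\ge d^{-cd^2k^2}$ implies $\eta k^{-2d}\ge\epsilon$. Then $P^\eta$ dominates the copy of

$$\kappa\big(\mu+\lambda\epsilon E_m\otimes b\big),\qquad\kappa=(1-\eta)/\|\mu\|,$$

and the remainder has mass at most $\eta$. Replace this part by the copy of $\kappa\mu'$. The result lies in $\Delta_{P^\eta}$, and Lemma 1 gives

$$\mathcal W(P^\eta)\le O(d^{-1/2}\log d)+\eta\,d\log k+h(\eta)=O(d^{-1/2}\log d). \qquad∎$$

## Appendix D: Lower bounds on estimation

We use Le Cam's two-point argument.

**Lemma 7.** *If $N\eta\le1/4$ and $|f(P)-f(P^\eta)|>2\delta$, no estimator using $N$ samples is within $\delta$ of $f$ with probability at least $2/3$ under both $P$ and $P^\eta$.*

*Proof.* The two samples can be coupled to agree with probability at least $1-N\eta$. The probability of any event therefore differs by at most $1/4$ between them. The two success events are disjoint, so success under both would require a difference of at least $1/3$. ∎

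**Proof of the lower bound in Theorem 1.** For $d$ above an absolute constant $d_0$, take $P$ and the smallest $\eta$ from Theorem 3. Both 𝒲 and ℳ differ by more than two bits between $P$ and $P^\eta$. Lemma 7 gives $N_f>d^{cd^2k^2}/4$.

For $2\le d\le d_0$, the hypothesis $dk\ge C$ makes $k$ large. Take $P$ and $P^\eta$ from Theorem 2, and append $d-2$ constant sources and targets to both. This changes neither $I$, nor 𝒲, nor what the samples reveal. Hence $N_f>2^{ck^2}/4$.

Since $d$ is bounded in the second case, reducing $c$ gives the stated form in both. ∎

**Proof of Corollary 1.** For any $P$ and any $Q\in\Delta_P$ we have $\mathcal L(P)=\mathcal L(Q)\le I(Q)$. Hence $\mathcal L\le\mathcal W$.

Take $P$ and the smallest $\eta$ from Theorem 2. If the constant $c$ in the corollary is small enough, Lemma 7 forces

$$\mathcal L(P)\le\mathcal L(P^\eta)+2\le2\log\log k+C.$$

The claim follows because $\Delta_P=\{P\}$ and $I(P)\ge\log k-C$. ∎

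**Proof of Corollary 2.** The atoms in Ref. [1] are indexed by pairs from $\{R,U_1,U_2,S\}$ and are the unique solution of sixteen linear equations. Fifteen equations prescribe mutual informations or single-target BROJA redundancies. The last says that the atoms indexed by $\{R,U_1,U_2\}^2$ sum to 𝒲.

Give $R,U_1,U_2,S$ the signs $+,-,-,+$, and give each atom the product of its two signs. Each of the first fifteen equations sums over a product set in which one factor is $\{R,U_i\}$ or the whole set, so the signs sum to zero there. In the last equation they sum to one. Thus every atom equals $\pm\mathcal W$ plus a fixed linear combination of the other fifteen quantities.

Take $P$ and $\eta=2^{-ck^2}$ from Theorem 2. A BROJA redundancy is a sum of two mutual informations minus a single-target 𝒲, here on alphabets of size at most $k^2$. By Lemmas 1 and 2(b), all fifteen quantities change by $o(1)$ between $P$ and $P^\eta$. Every atom therefore changes by at least $\log k-2\log\log k-C$, and Lemma 7 applies. ∎
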